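# On the Encoder's Memory in Real–Time Communication Systems with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*— Mahajan and Teneketzis showed that a real–time encoder with noisy feedback need only remember its belief about the receiver's memory. We determine how far this belief can be compressed when the receiver, which has $m\ge2$ states, may be redesigned to suit the encoder. Let distortions lie in $[0,1]$ and let feedback symbols be erased with probability $\delta$. For each fixed horizon $T\ge2$, the worst–case loss from allowing the encoder only $N\ge m$ states is $\Theta(\delta N^{-2/(m-1)})$, with constants independent of $m$, $N$, and $\delta$. The worst case is over all finite alphabets. Thus, for fixed $\delta>0$, a $b$–bit receiver can force an encoder with order $2^b$ bits even at constant loss, whereas $b$ bits are lossless at $\delta=0$. For a fixed system with an irreducible aperiodic source, $\epsilon^{-(m-1)/2-o(1)}$ states suffice for loss $\epsilon$ per stage. Examples with two–bit packets and a high forward erasure rate show that this exponent cannot be lowered.

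## I. Problem Formulation

We work in the model of [1]. A time–homogeneous Markov source $X_t$ is encoded into inputs $Z_t$ of a discrete memoryless forward channel. The output $Y_t$ passes through an independent discrete memoryless backward channel and reaches the encoder as $\tilde Y_t$. All alphabets are finite. The receiver's memory takes values in $\mathcal M=\{0,\ldots,d\}$, where $d:=m-1\ge1$, and $M_0$ is fixed. A *design* is a choice of rules

$$Z_t=c_t(X^t,\tilde Y^{t-1}),\qquad \hat X_t=g_t(Y_t,M_{t-1}),\qquad M_t=l_t(Y_t,M_{t-1}).\tag{1}$$

Its cost is $\mathcal J_T=\mathbb E\sum_{t=1}^T\rho(X_t,\hat X_t)$, where $\rho$ takes values in $[0,1]$. The least cost is $\mathcal J_T^*$.

An encoder has *$N$ states* if it can be written as

$$S_1=f_1(X_1),\qquad S_t=f_t(S_{t-1},X_{t-1},X_t,\tilde Y_{t-1}),\qquad Z_t=c_t(X_t,S_t),\tag{2}$$

with $S_t\in\{1,\ldots,N\}$. The clock and the last two source symbols are free, which only strengthens the lower bounds.

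The feedback is *$\delta$–lossy* if $\tilde Y_t$ is a blank $\varnothing$ with probability $\delta$ and is $Y_t$ otherwise. If also $\varnothing\notin\mathcal Y$, we call it *$\delta$–erasure* feedback. The case $\delta=1$ is that of no feedback.

*Problem 1:* Determine how large

$$\Delta_T(N):=\min\{\mathcal J_T:\text{the encoder has $N$ states}\}-\mathcal J_T^*\tag{3}$$

can be. The minimum is over the receiver's rules as well as the encoder's.

With a noiseless forward channel [2] or noiseless feedback [3], the encoder can copy the receiver's memory, and $\Delta_T(m)=0$. Without feedback [4], or with noisy feedback [1, Theorem 1], the copy is replaced by a belief. Those results do not say how much of the belief is needed. The finite–memory approximations in [5], [6] assume noiseless feedback.

For a fixed receiver, the encoder faces a partially observed Markov decision process (POMDP). Approximating such a process by a few linear cost functions is standard [7], [8], and lower bounds on controller memory appear in [9]. Bounds for a fixed receiver do not answer Problem 1, because a receiver that is hard to track may be replaced by one that is easy to track. We know of no earlier lower bound on (3) that is exponential in the receiver's memory.

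Our main contribution is a pair of constructions in which every such replacement is unprofitable. The first shows that the encoder may need exponentially more bits than the receiver. The second shows that all $m-1$ dimensions of the belief matter in a fixed system with four channel inputs.

Section II collects two tools. Sections III and IV give the constructions, Section V gives matching upper bounds, and Section VI discusses their scope.

## II. Some Preliminaries

### A. Pruning a Set of Vectors

Naszódi, Nazarov, and Ryabogin [10] proved the following. If $K\subset\mathbb R^n$ is a convex body with centroid at the origin and $0<\epsilon<1/2$, then some polytope $P$ with at most $\mathrm e^{O(n)}\epsilon^{-(n-1)/2}$ vertices satisfies $(1-\epsilon)K\subset P\subset K$.

*Lemma 1:* There is a universal constant $C_0$ with the following property. For every finite nonempty $\Gamma\subset\mathbb R^m$ and $0<\epsilon<1/2$, there are $o\in\operatorname{conv}\Gamma$ and $\Gamma'\subset\Gamma$ such that $|\Gamma'|\le(C_0/\epsilon)^{d/2}$, $\Gamma'$ contains a minimizer over $\Gamma$ of each coordinate, and

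$$\min_{\alpha'\in\Gamma'}\langle\alpha',b\rangle\le\langle\alpha,b\rangle+\epsilon\langle o-\alpha,b\rangle\qquad(\alpha\in\Gamma,\ b\in\mathbb R^m).\tag{4}$$

*Proof.* A singleton needs no pruning. Otherwise, apply the cited theorem to $\operatorname{conv}\Gamma$ in its affine hull, with centroid $o$. Each vertex of $P$ is a convex combination of at most $m+1$ points of $\Gamma$. Collect these points and add the $m$ minimizers. Then $(1-\epsilon)\alpha+\epsilon o\in\operatorname{conv}\Gamma'$, which gives (4). The size bound follows from $m\le2d$. □

### B. Density of Binary Sums

Fix an integer $k\ge2$, put $\omega=2^{-1/k}$, and let $\Sigma(u)=\sum_{j<n}\omega^ju_j$ for $u\in\{0,1\}^n$. These ratios are classical in the study of Bernoulli convolutions [11]. The proof below is a transference argument of the kind found in [12].

*Lemma 2:* There is a constant $C_k$ such that, for all sufficiently large multiples $n$ of $k$, every $x$ with $1/4\le(1-\omega)x\le3/4$ is within $C_k2^{-n}$ of some $\Sigma(u)$.

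*Proof.* Write $n=k\ell$ and $\Lambda(a)=\sum_{i<k}a_i\omega^i$. Grouping indices modulo $k$ shows that the sums are the numbers $2^{1-\ell}\Lambda(a)$ with $a\in\{0,\ldots,2^\ell-1\}^k$.

Let $Q=\lfloor2^\ell/(8k)\rfloor$. The pigeonhole principle on $\{0,\ldots,Q\}^k$ gives an integer vector $v\ne0$ with $\|v\|_\infty\le Q$ and $|\Lambda(v)|\le kQ^{1-k}$. The map $(v_0,\ldots,v_{k-1})\mapsto(v_1,\ldots,v_{k-1},2v_0)$ divides $\Lambda$ by $\omega$. Hence $v$ and its next $k-1$ iterates have norm at most $2Q$ and satisfy $|\Lambda|\le2kQ^{1-k}$. Since $\omega$ has degree $k$, their $\Lambda$–values are independent over $\mathbb Q$. These integer vectors therefore form a basis of $\mathbb R^k$.

The vector $y=2^\ell(1-\omega)x\,(1,\ldots,1)$ satisfies $2^{1-\ell}\Lambda(y)=x$. Round its coefficients in this basis to the nearest integers. The resulting vector $a$ has $\|a-y\|_\infty\le kQ\le2^\ell/8$, so it lies in the required range. Also $2^{1-\ell}|\Lambda(a)-\Lambda(y)|\le2^{1-\ell}k^2Q^{1-k}\le C_k2^{-n}$. □

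## III. A Lower Bound Uniform in the Receiver's Memory

*Theorem 1:* For every $m\ge2$, $N\ge1$, and $0<\delta\le1$, there is a system with $\delta$–erasure feedback for which

$$\Delta_T(N)\ge\frac{\delta}{1500}\,N^{-2/(m-1)}\qquad\text{for all }T\ge2.\tag{5}$$

For $m=2^b$, an encoder with $2^b-1$ bits can therefore lose $\delta/6000$, whatever receiver is used.

The first stage of the construction forces a random value into the receiver's memory. The second makes the encoder place a bet on that value, in a way that the distortion function can see but the receiver cannot exploit.

### A. The System

Fix integers $r$ and $q$. Throughout this section, $o(1)$ refers to $q\to\infty$ with $m$ and $r$ fixed, and is uniform over designs.

Let $\mathcal U=\{1/r,2/r,\ldots,1\}^d$. There are *test labels* $i\in\{1,\ldots,d\}$ and, distinct from them, *data labels* $u\in\mathcal U$. Each label $\theta$ has a distribution $\nu_\theta$ on $\mathcal M$. For a test label, $\nu_i$ is the point mass at $i$. For a data label, $\nu_u(i)=u_i/d$ for $i\ge1$, and the remaining mass is at $0$.

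Number the labels $n(\theta)=1,\ldots,K$, and write $[q]=\{1,\ldots,q\}$. We use five distinct kinds of symbol.

- A *word* with label $\theta$ is a string of length $K+3+n(\theta)$ over $[q]$.
- Its *head* consists of its first $K+3-n(\theta)$ letters. Longer words have shorter heads.
- A *table* is a function $z:[q]\to[q]$.
- An *entry* of $z$ is a pair $(j,z(j))$.
- An *index* is an element of $\mathcal M$.

The forward channel draws $\xi_t$ uniformly from $\{1,2,3\}$ and produces the following output.

| Input | $\xi_t=1$ | $\xi_t=2$ | $\xi_t=3$ |
|---|---|---|---|
| Word with label $\theta$ | the word | its head | an index drawn from $\nu_\theta$ |
| Table | the table | a uniform entry of it | a uniform entry of it |

The source draws a label $\Theta$, which is a uniform test label or a uniform data label with probability $1/2$ each. Then $X_1$ is a uniform word with label $\Theta$. Next, $X_2=(\Theta',F)$, where $\Theta'=\Theta$ for a test label and $\Theta'=*$ for a data label. The family $F=(F_a)_{a\in\mathcal U}$ consists of independent uniform tables, independent of $X_1$. Afterwards the source stays in a state with zero distortion.

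Reproductions are words, heads, tables, and pairs (entry, index). At stage 1, the distortion is $0$ for $X_1$, $1/2$ for its head, and $1$ otherwise.

For $a\in\mathcal U$, an index $i$, and a test label $i'$, define scores in $[0,1]$ by

$$s(i',a,i)=\mathbf 1\{i\ne i'\},\qquad s(*,a,i)=\frac{\|a\|^2}{7d}+\frac67(1-a_i),\tag{6}$$

where the last term is zero for $i=0$. The second score is a variant of the familiar quadratic scoring rule. At stage 2, the distortion is

- $0$ for any of the tables $F_a$;
- $\frac12+\frac14\min_a s(\Theta',a,i)$ for a pair $(y,i)$ such that $y$ is an entry of some $F_a$, the minimum being over those $a$;
- $1$ otherwise.

### B. Properties of Arbitrary Designs

*Lemma 3:* Let $\mathcal D$ be the event that $Z_1$ is not a word with label $\Theta$. Then

$$\mathbb E\rho(X_1,\hat X_1)\ge\tfrac12+\tfrac16\Pr(\mathcal D)-o(1).$$

*Proof.* Fix $\Theta$ and put $n=n(\Theta)$. Heads, entries, indices, and words shorter than $X_1$ number $O(q^{K+2+n})$. With probability $1-O(1/q)$, none of them is decoded as $X_1$. Entries, indices, and heads shorter than that of $X_1$ number $O(q^{K+2-n})$. With probability $1-O(1/q)$, none of these is decoded as the head of $X_1$.

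On these two events, the distortions for $\xi_1=1,2,3$ are at least

- $(0,\frac12,1)$ for a word with label $\Theta$;
- $(0,1,1)$ for a longer word or a table;
- $(\frac12,\frac12,1)$ for a shorter word.

The averages are $1/2$, $2/3$, and $2/3$. □

*Lemma 4:* Every rule $g_2$ determines a stochastic matrix $\kappa$ on $\mathcal M$ and a function $A=A(F,Z_2)\in\mathcal U$ such that

$$\mathbb E\rho(X_2,\hat X_2)\ge\tfrac13+\tfrac16\mathbb E G-o(1),\qquad G:=\sum_i\kappa(M_1,i)\,s(\Theta',A,i).$$

*Proof.* For $y\in[q]^2$, let $\iota(y,\mu)$ be the index in $g_2(y,\mu)$, or $0$ if this reproduction is not a pair. Let $\kappa(\mu,i)$ be the fraction of $y\in[q]^2$ with $\iota(y,\mu)=i$. Let $\kappa_z(\mu,i)$ be the same fraction among the entries of a table $z$.

Let $\chi_a(z,\mu)$ be the fraction of entries $y$ of $z$ for which $g_2(y,\mu)$ is a pair whose entry belongs to some $F_{a'}$ with $a'\ne a$. Set

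$$\Phi_a(z)=\sum_{\mu,i}|\kappa_z(\mu,i)-\kappa(\mu,i)|+\sum_\mu\chi_a(z,\mu),$$

$$\mathcal Z_a=\{\text{tables }z:\ g_2(z,\mu)=F_a\text{ for some }\mu\}.$$

For a uniform table $z$, the quantity $\kappa_z(\mu,i)$ is an average of $q$ independent indicators and has mean $\kappa(\mu,i)$. For a fixed $z$, we have $\mathbb E\chi_a(z,\mu)\le|\mathcal U|/q$. Moreover, the event $z\in\mathcal Z_a$ has probability at most $mq^{-q}$. It depends only on $F_a$, so it is independent of $\Phi_a(z)$. Hence $\Phi:=\sum_a\sum_{z\in\mathcal Z_a}\Phi_a(z)$ satisfies

$$\mathbb E\Phi\le m|\mathcal U|\big(m^2q^{-1/2}+m|\mathcal U|/q\big)=o(1).$$

The number of channel outputs other than tables is polynomial in $q$. With probability $1-o(1)$, none of them is decoded as any $F_a$ under any memory value. Assume this, and condition on $(X_2,Z_2,M_1)$.

If $Z_2$ lies in no $\mathcal Z_a$, the distortion is at least $1/2\ge1/3+G/6$, and $A$ may be chosen arbitrarily. Otherwise let $A$ be the first $a$ with $Z_2\in\mathcal Z_a$. With probability $2/3$ the receiver gets a uniform entry $y$ of $Z_2$. Unless $y$ is counted in $\chi_A(Z_2,M_1)$, the distortion is then at least $\frac12+\frac14s(\Theta',A,\iota(y,M_1))$. The conditional expected distortion is thus at least $1/3+G/6-\Phi$. □

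### C. Proof of Theorem 1

Let $I=0$ if $\xi_1\ne3$, and draw $I$ from $\nu_\Theta$ if $\xi_1=3$. Couple it to the channel so that $Y_1=I$ when $\xi_1=3$ and $\mathcal D$ does not occur. Put $\eta_0=0$ and $\eta_i=1-\kappa(l_1(i,M_0),i)$ for $i\ge1$. We claim that

$$G+\mathbf 1_{\mathcal D}\ge\begin{cases}\eta_I&\text{for a test label},\\ s(*,A,I)-\eta_I&\text{for a data label}.\end{cases}\tag{7}$$

On $\mathcal D$, the right side is at most $1$. If $I=0$, the claim holds because index $0$ minimizes $s(*,A,\cdot)$. In the remaining case $M_1=l_1(I,M_0)$, and (7) follows from the definition of $\eta_I$.

For $i\ge1$, the probability of $I=i$ is $1/(3d)$ given that $\Theta$ is a test label, and at most $1/(3d)$ given that it is a data label. Thus the $\eta$ terms have nonnegative total expectation. By Lemmas 3 and 4, every design has

$$\mathcal J_T\ge\tfrac56+\tfrac1{12}\mathbb E\{s(*,A,I)\mid\text{data}\}-o(1).\tag{8}$$

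Since $\Pr(I=i\mid\Theta=u)=u_i/(3d)$ for $i\ge1$, equation (6) gives

$$\mathbb E\{s(*,a,I)-s(*,u,I)\mid\Theta=u\}=\frac{\|a-u\|^2}{7d}.\tag{9}$$

We compare (8) with the following design. The encoder first sends $X_1$, and the decoder repeats any word or head it receives. The receiver stores a received index. Otherwise it reads the label from the length, and stores $\Theta$ for a test label and $0$ for a data label. Thus $M_1=\Theta$ for test labels and $M_1=I$ for data labels.

The encoder next sends a table $F_a$. The decoder repeats a received table, and appends $M_1$ to a received entry. For a test label, $a$ is arbitrary. For a data label, the encoder takes $a=\Theta$ if the feedback was erased, and otherwise minimizes $s(*,a,I)$. This design shows that

$$\mathcal J_T^*\le\tfrac56+\tfrac1{12}\mathbb E\big\{\delta\, s(*,\Theta,I)+(1-\delta)\min_a s(*,a,I)\,\big|\,\text{data}\big\}.\tag{10}$$

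Now take any design with an $N$–state encoder, and condition on a data label and erased feedback. Then $A$ is a function of $(X_1,F)$, so it is independent of $I$ given $\Theta$. By (8)–(10),

$$\mathcal J_T-\mathcal J_T^*\ge\frac{\delta D}{84}-o(1),\qquad D:=\frac1d\,\mathbb E\{\|A-\Theta\|^2\mid\text{data, erased}\}.$$

For fixed $F$, the variable $A$ takes at most $N$ values, and $F$ is independent of $\Theta$. Subtracting independent uniform noise on $[0,1/r)^d$ from $\Theta$ gives a uniform point $\Theta^\circ$ of the unit cube. The usual maximum–entropy bound for differential entropy gives

$$0=h(\Theta^\circ\mid F)\le\log N+h(\Theta^\circ-A)\le\log N+\frac d2\log\Big(\frac{2\pi\mathrm e}{d}\,\mathbb E\|\Theta^\circ-A\|^2\Big).$$

Hence $\sqrt D\ge(2\pi\mathrm e)^{-1/2}N^{-1/d}-1/r$. Since $84\cdot2\pi\mathrm e<1500$, choosing first $r$ and then $q$ large proves (5). □

## IV. A Lower Bound for a Fixed System

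The alphabets in Section III grow with $N$. We now give a single system that defeats every $N$. Its difficulty accumulates over time.

*Theorem 2:* Fix $m\ge2$, $0<\delta\le1$, and an integer $k\ge2$. There is a system with a stationary, irreducible, aperiodic source, a forward erasure channel with four inputs, and $\delta$–lossy feedback, such that for some $c>0$ and all $N\ge1$,

$$\liminf_{T\to\infty}\frac{\Delta_T(N)}T\ge c\,N^{-\frac{2}{m-1}\cdot\frac{k+1/\delta}{k-1}}.\tag{11}$$

The source and all alphabets depend only on $m$.

In this section, $c$ and $C$ are positive constants that depend only on $(m,\delta,k)$ and may change from line to line.

### A. The System

Put

$$\omega=2^{-1/k},\qquad\lambda=\omega^{1/d},\qquad p=\frac{\lambda\delta}{1-\lambda+\lambda\delta},\qquad\vartheta=\frac{1-\lambda}{2(1-\omega)}.$$

The forward channel has input alphabet $\{0,1\}^2$. It outputs $\varnothing$ with probability $p$, and otherwise the packet *arrives* intact. A stage is *silent* if $\tilde Y_t=\varnothing$, which has probability $p_0=p+(1-p)\delta$. Given silence, the packet was lost with probability $p/p_0=\lambda$.

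Let $U_t$, $t\in\mathbb Z$, be fair bits and let $V_t$ be uniform on $\{0,1,*\}$, all independent. The source is $X_t=(U_{t-m-1},\ldots,U_t,V_t)$. Let $\sigma$ be the permutation of $\mathcal M$ that fixes $0$ and cycles $1\to2\to\cdots\to d\to1$. Define

$$\phi_t(i)=\sum_{j=0}^m4^{-j}\Big(\mathbf 1\{i=\sigma^j(U_{t-j})\}-\mathbf 1\{i=\sigma^j(1-U_{t-j})\}\Big).$$

A reproduction is a triple $(\hat H_t,\hat V_t,\hat I_t)\in\mathcal M\times\{0,1\}\times\mathcal M$. It earns three rewards,

$$\begin{aligned}
r^1_t&=\phi_t(\hat H_t)+\mathbf 1\{\hat V_t=V_t\},\\
r^2_t&=\mathbf 1\{V_t\ne*\}\,\phi_{t-1}(\hat I_t),\\
r^3_t&=\mathbf 1\{V_t=*\}\,\hat V_t\,\big(\mathbf 1\{\hat I_t=1\}-\vartheta\big).
\end{aligned}$$

The distortion is $\frac12-\frac1{10}(r^1_t+\beta r^2_t+\gamma r^3_t)\in[0,1]$, with weights $0<\gamma\le\beta\le1$ chosen below.

Let $H_0=0$. Let $H_t=U_t$ if packet $t$ arrives, and $H_t=\sigma(H_{t-1})$ otherwise. Let $A_t$ be the time since the last arrival, with $A_t=0$ on arrival and $A_t=\infty$ before the first arrival.

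Let $P_t$ be the law of $H_{t-1}$ given $X^t$ and the set of silent stages before $t$. It does not depend on the design, and under every design $Z_t$ is a function of these conditioning variables. If stages $t,\ldots,t+L-1$ are silent, then for $i\ge1$,

$$P_{t+L}(i)=\lambda^LP_t(\sigma^{-L}i)+(1-\lambda)\sum_{\substack{0\le j<L\\ j\equiv i-1\ (\mathrm{mod}\ d)}}\lambda^jU_{t+L-1-j}.\tag{12}$$

The *reference design* sends $(U_t,V_t)$ if $V_t\ne*$, and $(U_t,\mathbf 1\{P_t(1)>\vartheta\})$ otherwise. It stores $M_t=H_t$ and outputs $\hat H_t=H_t$ and $\hat I_t=H_{t-1}$. Its $\hat V_t$ is the second bit of the packet on arrival, and $\mathbf 1\{H_{t-1}=1\}$ otherwise.

### B. Properties of Arbitrary Designs

The next lemma shows that every design pays for failing to compare $P_t(1)$ with $\vartheta$.

*Lemma 5:* The weights $\beta,\gamma$ can be chosen so that, for every $T$ and every design, there are maps $w_t:\{0,1\}^2\to\{0,1\}$ with

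$$\mathcal J_T-\mathcal J_T^*\ge c\sum_{t=1}^TR_t-C,\tag{13}$$

where

$$R_t:=\mathbb E\Big\{|P_t(1)-\vartheta|\ \mathbf 1\big\{V_t=*,\ w_t(Z_t)\ne\mathbf 1\{P_t(1)>\vartheta\}\big\}\Big\}.$$

*Proof.* Let $\ell^j_t$ be the expectation of $r^j_t$ under the reference design minus its expectation under the given design. No constant depends on $\beta$ or $\gamma$ until these are chosen.

*Step 1: the first reward.* Let $\mathcal G_t$ be generated by the arrival and silence indicators through stage $t$ and the source through the last arrival. It determines $\hat X_t$. In $\mathbb E\{\phi_t(i)\mid\mathcal G_t\}$, the terms with $j<A_t$ vanish and the others are known. When $A_t$ is finite, $H_t=\sigma^{A_t}(U_{t-A_t})$. Since $1-2\sum_{j\ge1}4^{-j}=1/3$, we get

$$\mathbb E\{\phi_t(H_t)-\phi_t(i)\mid\mathcal G_t\}\ge\tfrac13\,4^{-m}\,\mathbf 1\{A_t\le m,\ i\ne H_t\}.\tag{14}$$

Call stage $t$ *faulty* if $A_t\le m$ and $\hat H_t\ne H_t$, or if $A_t=0$, $V_t\ne*$, and $\hat V_t\ne V_t$. Let $\pi_t$ be the probability of a fault, and let $\Pi=\sum_t\pi_t$. When the packet is lost, either guess of $V_t$ succeeds with probability $1/3$. Together with (14), this gives

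$$\ell^1_t\ge c\,\pi_t.\tag{15}$$

*Step 2: rare faults determine the receiver.* Define $\psi_t(\mu)$ by applying $\sigma^{-1}$ to the first component of $g_t(\varnothing,\mu)$. Call stage $t$ *matched* if $\psi_t(M_{t-1})=H_{t-1}$. If it is unmatched and $A_{t-1}\le d$, then losing packet $t$ causes a fault. Therefore

$$\Pr(t\text{ is unmatched},\ A_{t-1}\le d)\le\pi_t/p.\tag{16}$$

Let $\mathcal C_t$ be the event that neither a fault nor the event in (16) occurs at stage $t-1$ or $t$. Call $t$ *regular* if $t>m$ and $\Pr(\mathcal C_t^c)<c_0$. Here $c_0>0$ is a design–independent lower bound on the probabilities of the events intersected with $\mathcal C_t$ in (a)–(c) below. By (16), at most $C(\Pi+1)$ stages are irregular. Every regular $t$ has the following three properties.

(a) *The maps $\psi_t$ and $\psi_{t-1}$ are bijections.* For $s\in\{t-1,t\}$ and each $h$, the event $\{H_{s-1}=h,\ A_{s-1}<d\}$ has probability at least $(1-p)p^{d-1}/2$. It therefore meets $\mathcal C_t$, so $h$ is in the range of $\psi_s$.

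(b) *For every $\mu$, $\psi_t(l_{t-1}(\varnothing,\mu))=\sigma(\psi_{t-1}(\mu))$.* The event that $H_{t-2}=\psi_{t-1}(\mu)$, $A_{t-2}<d$, and packet $t-1$ is lost has probability at least $(1-p)p^d/2$. On its intersection with $\mathcal C_t$, both stages are matched and $M_{t-2}=\mu$. This gives the identity.

(c) *There is a permutation $\zeta_t$ of $\{0,1\}^2$ such that $g_t(z,\mu)$ begins with $\zeta_t(z)$ for all $z\in\{0,1\}^2$ and all $\mu$.* Fix $(u,v)\in\{0,1\}^2$. Let $\mathcal E$ be the event that stages $t-m,\ldots,t-1$ are silent and

$$U_{t-m}=0,\qquad U_{t-d}=\cdots=U_{t-1}=1,\qquad(U_t,V_t)=(u,v).$$

Some $z$ has $\Pr(\mathcal E,Z_t=z)\ge\Pr(\mathcal E)/4$. Given the encoder's information on $\mathcal E$, each of the preceding $m$ packets arrived independently with probability $1-\lambda$. The $m$ possible positions of the last arrival among them give all $m$ values of $H_{t-1}$. So, for every $h$, the event

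$$\mathcal E\cap\{Z_t=z,\ H_{t-1}=h,\ A_{t-1}\le d,\ A_t=0\}$$

has probability at least $\Pr(\mathcal E)(1-\lambda)\lambda^d(1-p)/4$, and meets $\mathcal C_t$. Thus $g_t(z,\psi_t^{-1}(h))$ begins with $(u,v)$ for every $h$. The four pairs $(u,v)$ require four different inputs, which proves (c).

*Step 3: unmatched stages are rare.* Let $\varepsilon_t$ be the probability that $t$ is unmatched. For regular $t$, split according to whether packet $t-1$ arrives. By (16) and (b), $\varepsilon_t\le\pi_t/p+p\,\varepsilon_{t-1}$. Using $\varepsilon_t\le1$ at irregular stages and summing gives

$$\sum_t\varepsilon_t\le C(\Pi+1).\tag{17}$$

*Step 4: the other rewards.* Let $t$ be regular, and let $w_t$ be the second component of $\zeta_t$. Set $\zeta_t(\varnothing)=\varnothing$, and let $\iota_t(y,h)$ be the third component of $g_t(\zeta_t^{-1}(y),\psi_t^{-1}(h))$. Put $\chi_t=0$ if $\iota_t(y,h)=h$ for all $y,h$, and $\chi_t=1$ otherwise.

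Let $Y_t^\circ$ be $(U_t,V_t)$ on arrival and $\varnothing$ otherwise. If $V_t\ne*$ and stage $t$ is matched and not faulty, then $\hat I_t=\iota_t(Y_t^\circ,H_{t-1})$. The pair $(Y_t^\circ,V_t)$ is independent of $(\mathcal G_{t-1},\phi_{t-1})$. For each $y\in\{0,1\}^2\cup\{\varnothing\}$ and each $h$, the event

$$\{V_t\ne*,\ Y_t^\circ=y,\ H_{t-1}=h,\ A_{t-1}\le m\}$$

has probability at least $c$. So (14) at stage $t-1$, with $|\phi_{t-1}|\le4/3$, gives a constant $0<c_1\le1$ such that

$$\ell^2_t\ge c_1\chi_t-3(\varepsilon_t+\pi_t).$$

Suppose $\chi_t=0$. Then $\hat I_t=H_{t-1}$ at a matched stage, so replacing $\hat I_t$ by $H_{t-1}$ changes $\mathbb Er^3_t$ by at most $\varepsilon_t$. After this replacement, the reference design maximizes $r_t^3$ pointwise when the packet is lost. On arrival, $\hat V_t=w_t(Z_t)$, which contributes

$$(1-p)\,\mathbb E\{\mathbf 1\{V_t=*\}\,w_t(Z_t)(P_t(1)-\vartheta)\}.$$

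This falls short of the reference design's contribution by $(1-p)R_t$. If $\chi_t=1$, we use only $\ell^3_t\ge-1$ and $R_t\le1$. In both cases,

$$\ell^3_t\ge(1-p)R_t-\varepsilon_t-2\chi_t.$$

Take $\gamma=c_1\beta/2$, so that the $\chi_t$ terms cancel. At irregular stages set $w_t=0$ and use boundedness of the rewards. By (15) and (17),

$$\sum_t(\ell^1_t+\beta\ell^2_t+\gamma\ell^3_t)\ge c\,\Pi-C\beta(\Pi+1)+\gamma(1-p)\sum_tR_t.$$

Choose $\beta\le\min(1,c/C)$. The reference design costs at least $\mathcal J_T^*$, so (13) follows. □

### C. Proof of Theorem 2

Fix a design with an $N$–state encoder. We find many pairs of histories that it confuses, and then a continuation that separates each pair.

By Lemma 2, for large multiples $n$ of $k$ there is a set $\mathcal W\subset\{0,1\}^n$ of at least $c2^n$ strings whose sums are at least $2^{-n}$ apart. Choose $n$ so that

$$|\mathcal W|^d\ge2N|\mathcal X|\qquad\text{and}\qquad2^n\le CN^{1/d}.$$

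Let $n'$ be the least multiple of $k$ exceeding $kn/(k-1)+C_1$, where $C_1$ is a sufficiently large constant. Fix $t$ with $dn<t\le T-dn'$.

*Confused histories.* Condition on the source and silence indicators before stage $t-dn$. Condition also on stages $t-dn,\ldots,t-1$ being silent, and on the values of $V$ at these stages. Their $U$ bits form $d$ independent uniform strings $u^{(i)}=(U_{t-i-dj})_{j<n}$. By (12),

$$P_t(i)=\lambda^{dn}P_{t-dn}(i)+(1-\lambda)\lambda^{i-1}\Sigma(u^{(i)}).$$

Consider the $|\mathcal W|^d$ equally likely histories in which every $u^{(i)}$ lies in $\mathcal W$. At least half of them can be arranged in disjoint pairs with equal $(X_{t-1},S_{t-1})$, because at most one history is left over for each value. After removing the conditioning, the paired histories have total probability at least $c\,p_0^{dn}$. The laws $P_t,P_t'$ of each pair satisfy $|P_t(i)-P_t'(i)|\ge c2^{-n}$ for some $i\ge1$.

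*A separating continuation.* For such a pair put $L=dn'-i+1$, so that $\sigma^L(i)=1$. Follow both histories by the same source innovations and by $L$ silent stages. By (2), the encoder then sends the same $Z_{t+L}$ in both. By (12),

$$P_{t+L}(1)=\lambda^LP_t(i)+(1-\lambda)\Sigma(u),\qquad u=(U_{t+L-1-dj})_{j<n'},$$

and likewise for $P'$. The two values differ by at least $c2^{-n-n'/k}\ge4C_k2^{-n'}$, by the choice of $C_1$.

Their midpoint would equal $\vartheta$ if $\Sigma(u)$ took a certain value within $\lambda^L/(1-\lambda)$ of $1/(2(1-\omega))$. For $C_1$ large, Lemma 2 applies to this value. Some string $u$ therefore puts $P_{t+L}(1)$ and $P'_{t+L}(1)$ on opposite sides of $\vartheta$, each at distance at least $C_k2^{-n'}$.

The continuation is silent, has this string, and has $V_{t+L}=*$ with probability at least $p_0^{dn'}2^{-n'}/3$. On every such continuation, $w_{t+L}(Z_{t+L})$ is wrong for one member of the pair. Summing over pairs and using $n\le n'$ gives

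$$\sum_{i=1}^dR_{t+dn'-i+1}\ge c\,(p_0^d/2)^{2n'}.\tag{18}$$

Finally, $1/p_0\le1+(1-\lambda)/\delta\le\lambda^{-1/\delta}$, so $p_0^d\ge2^{-1/(k\delta)}$. The right side of (18) is thus at least

$$c\,2^{-2n(k+1/\delta)/(k-1)}\ge c\,N^{-\frac2d\cdot\frac{k+1/\delta}{k-1}}.$$

Sum (18) over the $T-dn-dn'$ admissible values of $t$. Each $R_s$ is counted at most $d$ times, so Lemma 5 gives (11). □

## V. Matching Upper Bounds

### A. Arbitrary Sources

We use the linear cost vectors of POMDP theory [7], pruning them at each step as in [8]. Fix an optimal design. Let $\bar\rho_t$ be its expected distortion at stage $t$, and let $B_t$ be the law of $M_{t-1}$ given $(X^t,\tilde Y^{t-1})$ under it. We keep its receiver and build a new encoder backwards in time.

Put $\Gamma_{T+1}(x)=\{0\}$. A *plan* at $(t,x)$ consists of an input $z$ and, for each $(\tilde y,x')$, a vector $\alpha_{\tilde y,x'}\in\Gamma_{t+1}(x')$. Its cost vector is

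$$\alpha(\mu)=\mathbb E\big\{\rho(x,g_t(Y_t,\mu))+\alpha_{\tilde Y_t,X_{t+1}}(l_t(Y_t,\mu))\,\big|\,X_t=x,\ Z_t=z\big\}.$$

Let $\Gamma_t^+(x)\subset[0,T]^m$ be the set of these vectors. Choose a nonempty subset $\Gamma_t(x)$ of size at most $N$, and retain one plan for each of its vectors. Storing the number of the current plan gives an encoder of the form (2).

Let $h_t=\mathbb E\min_{\alpha\in\Gamma_t(X_t)}\langle\alpha,B_t\rangle$, and define $h_t^+$ in the same way from $\Gamma_t^+$. Started with the best retained plan, the new design costs $h_1$. At each history of the optimal design, one available plan sends that design's input and continues with the best vector for $B_{t+1}$. Taking expectations gives

$$h_t^+\le\bar\rho_t+h_{t+1},\qquad\text{and hence}\qquad\Delta_T(N)\le\sum_{t=1}^T(h_t-h_t^+).\tag{19}$$

*Theorem 3:* Every system satisfies $\Delta_T(N)\le2C_0T^2N^{-2/d}$. With $\delta$–erasure feedback and $N\ge m$, it also satisfies $\Delta_T(N)\le C_0T^3\delta N^{-2/d}$.

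*Proof.* Put $\epsilon=C_0N^{-2/d}$. If $\epsilon<1/2$, prune by Lemma 1. Otherwise keep the coordinate minimizers if $N\ge m$, and any one vector if $N<m$. Pruning raises the minimum at any belief by at most $2\epsilon T$, which gives the first bound.

If $N\ge m$, pruning costs nothing at a point mass. With erasure feedback, $B_t$ is a point mass except with probability at most $(t-1)\delta$. Summing in (19) gives the second bound. □

Theorems 1 and 3 together determine the worst–case order of the loss.

*Corollary 1:* For $T\ge2$, $N\ge m\ge2$, and $0\le\delta\le1$, the supremum over systems with $m$ receiver states and $\delta$–erasure feedback satisfies

$$\frac1{1500}\,\delta N^{-2/(m-1)}\le\sup\Delta_T(N)\le C_0T^3\,\delta N^{-2/(m-1)}.$$

### B. Irreducible Aperiodic Sources

Let $\tau\ge1$ be the expected first stage at which two independent copies of the source agree, maximized over their initial states. It is finite for an irreducible aperiodic source.

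*Theorem 4:* For such a source, arbitrary channels, and any integer $n\ge3$,

$$N\ge(\log_24n)^m(C_0n)^{d/2}\quad\Longrightarrow\quad\Delta_T(N)\le5\tau T/n\ \text{ for all }T.$$

*Proof.* Let $J_L$ be the least $L$–stage cost, minimized also over the initial source state. Conditional on the entire past, any $L$ consecutive stages of any design cost at least $J_L$.

Conversely, cost $J_L+\tau$ is achievable from any initial law. This is the coupling argument of [5, Lemma 1]. The encoder simulates a source started in the best state until it meets the true source, and follows the true source afterwards. It applies the optimal design to the simulated sequence. Its random seed can then be fixed without increasing the cost.

First suppose $T\le n$. The optimal design could be restarted at stage $t$, so

$$\sum_{s\ge t}\bar\rho_s\le J_{T-t+1}+\tau.\tag{20}$$

Each coordinate of $\alpha\in\Gamma_t^+(x)$ is the cost of a $(T-t+1)$–stage design. Hence the coordinates of $\bar\alpha:=\alpha-J_{T-t+1}+\tau$ lie in $[\tau,(1+n)\tau]$. Classify the vectors by the intervals $[2^j\tau,2^{j+1}\tau)$ containing these coordinates. There are at most $(\log_24n)^m$ classes.

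Apply Lemma 1 to each class with $\epsilon=1/n$. Within a class, $o-\alpha\le\bar\alpha$ coordinatewise, so

$$h_t\le h_t^++\tfrac1n(h_t^+-J_{T-t+1}+\tau).$$

Put $E_t=h_t-\sum_{s\ge t}\bar\rho_s$. By (19) and (20), $E_t\le E_{t+1}+(E_{t+1}+2\tau)/n$. Since $E_{T+1}=0$,

$$\Delta_T(N)\le E_1\le2\tau\big((1+1/n)^T-1\big)\le4\tau T/n.$$

For general $T$, split the horizon into $\lceil T/n\rceil$ blocks of length at most $n$, and restart in each block. The optimum for the first block is at most the original optimal design's cost on it. For each later block, the optimum exceeds that design's cost on the block by at most $\tau$. Restarting therefore adds at most $\tau T/n$, and pruning adds at most $4\tau T/n$. □

Let $N(\epsilon)$ be the least $N$ with $\limsup_T\Delta_T(N)/T\le\epsilon$. Theorem 4, and Theorem 2 with $k$ large, give the following.

*Corollary 2:* Every system with an irreducible aperiodic source has $N(\epsilon)\le\epsilon^{-(m-1)/2-o(1)}$ as $\epsilon\to0$. For every $m\ge2$, $0<\delta\le1$, and $\eta>0$, some such system with four channel inputs and $\delta$–lossy feedback has $N(\epsilon)\ge\epsilon^{-(m-1)/2+\eta}$ for all small $\epsilon$.

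## VI. Discussion and Conclusion

In the worst case, the encoder needs about $\frac12\log_2(1/\epsilon)$ bits for each of the $m-1$ dimensions of its belief, and redesigning the receiver does not lower this exponent. In this sense Theorem 1 of [1], and its counterpart without feedback in [4], cannot be improved.

The bounds also limit approximations of the optimality equations of [1], whose information state is the joint law of $(X_t,M_{t-1},B_t)$. If an encoder $Z_t=c_t(X_t,B_t)$ generates at most $N$ beliefs at each stage, then it has $N$ states, because the belief updates recursively [1, Lemma 1]. In our examples, a search confined to such designs loses at least the amounts in (5) and (11).

These are worst–case results, and both examples use distortion functions built for the purpose. Theorem 1 needs very large alphabets. Theorem 2 approaches the extreme exponent only as the forward erasure probability tends to one. We do not know whether a single system attains the exponent $(m-1)/2$, or how much encoder memory is needed under Hamming distortion.

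## References

[1] A. Mahajan and D. Teneketzis, "On real-time communication systems with noisy feedback," arXiv:0709.3753, 2007.

[2] H. S. Witsenhausen, "On the structure of real-time source coders," *Bell Syst. Tech. J.*, vol. 58, 1979.

[3] J. C. Walrand and P. Varaiya, "Optimal causal coding-decoding problems," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] D. Teneketzis, "On the structure of optimal real-time encoders and decoders in noisy communication," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] R. G. Wood, T. Linder, and S. Yüksel, "Optimal zero delay coding of Markov sources: Stationary and finite memory codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1606.09135.

[6] L. Cregg, F. Alajaji, and S. Yüksel, "Sliding window codes: Near-optimality and Q-learning for zero-delay coding," arXiv:2310.06742.

[7] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, vol. 21, 1973.

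[8] J. Pineau, G. Gordon, and S. Thrun, "Anytime point-based approximations for large POMDPs," *J. Artif. Intell. Res.*, vol. 27, 2006.

[9] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[10] M. Naszódi, F. Nazarov, and D. Ryabogin, "Fine approximation of convex bodies by polytopes," *Amer. J. Math.*, vol. 142, 2020; arXiv:1705.01867.

[11] A. M. Garsia, "Arithmetic properties of Bernoulli convolutions," *Trans. Amer. Math. Soc.*, vol. 102, 1962.

[12] J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge Univ. Press, 1957.
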